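\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Propn}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Aspn}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Vf}{V^{\mathrm{full}}}
\newcommand{\Vo}{V^{\mathrm{obl}}}
\newcommand{\Va}{V^{\mathrm{ad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Minimax Regret of Nonstochastic Bandits\\ with Any Class of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
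We consider nonstochastic bandits with $K$ actions, horizon $T$, and an arbitrary, possibly infinite, class of experts whose advice is a probability vector. We prove that, against an oblivious adversary, the minimax expected regret of every class is at most $\sqrt K$ times its minimax regret under full information, up to polylog factors. The factor $\sqrt K$ is optimal. Such a comparison was known for deterministic experts, whereas the general bounds for randomized experts lost a power of $T$. We then determine, within the same factor, the minimax regret of every class against an adaptive adversary, with an upper bound that also holds with high probability. This regret is governed by a fat-shattering dimension that distinguishes small probabilities from large ones. The two answers can differ polynomially: one class with two actions has regret $\tilde\Theta(\sqrt T)$ against oblivious adversaries and $\tilde\Theta(T^{2/3})$ against adaptive ones. Our results give the optimal exponent of $T$ for every polynomial growth rate of sequential entropy.
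\end{abstract}

\section{INTRODUCTION}
The nonstochastic bandit problem~\cite{auer} asks a learner to collect rewards that need not follow any statistical model. In the version with expert advice, each of $T$ rounds begins with every expert recommending a distribution over $K$ actions. The learner plays one action and sees its reward alone. Its \emph{regret} is the amount by which it falls behind the best expert. The adversary who sets the rewards is \emph{oblivious} if it commits to them in advance, and \emph{adaptive} if it may react to past actions.

The worst case over $N$ experts is well understood. If all rewards were revealed, the optimal regret would be of order $\sqrt{T\ln N}$. Under bandit feedback, Exp4 achieves $\mathcal O(\sqrt{KT\ln N})$ in expectation~\cite{auer}, Exp4.P does so with high probability~\cite{beygelzimer}, and the exact order is $\sqrt{KT\ln(N/K)}$~\cite{kale,chase}. Hiding the rewards thus costs a factor of about $\sqrt K$, for either kind of adversary.

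Meng, Sarkar, and Dahleh~\cite{meng} asked how well one can compete with the best of infinitely many experts. They obtained regret $\tilde{\mathcal O}(i^*K+\sqrt{KT})$, where $i^*$ is the index of the best expert, and gave an example in which structure among the experts speeds up learning. Without structure, some dependence on $i^*$ is unavoidable. Under full information we know exactly which structure helps, because the sequential fat-shattering dimension determines the regret of every class up to logarithms~\cite{rst}. We ask the corresponding question for bandits: given any class of experts, what is its minimax regret?

\emph{Our Contributions:} We answer this question for both kinds of adversary, up to a factor $\sqrt K\,\mathrm{polylog}(KT)$ and with no assumption on the class. For oblivious adversaries, Theorem~\ref{thm:obl} shows that $K$ rounds of bandit feedback are worth one round of full information. In particular, the price of bandit feedback is never more than $\tilde{\mathcal O}(\sqrt K)$. For adaptive adversaries this is false. Theorem~\ref{thm:ad} identifies the complexity measure that applies instead, and its upper bound also holds with high probability. For fixed $K$ and classes of sequential entropy $\epsilon^{-p}$, the resulting exponents of $T$ are as follows. The last two are optimal for every $p>0$.
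\begin{center}
\begin{tabular}{ll}
\hline
Full information~\cite{rst} & $\max\{1/2,\ (p-1)/p\}$\\
Bandit, previous bound~\cite{fk} & $\max\{(p+2)/(p+4),\ p/(p+1)\}$\\
Bandit, oblivious adversary (Theorem~\ref{thm:obl}) & $\max\{1/2,\ (p-1)/p\}$\\
Bandit, adaptive adversary (Theorem~\ref{thm:ad}) & $\max\{1/2,\ p/(p+1)\}$\\
\hline
\end{tabular}
\end{center}
We also show that Theorem~\ref{thm:obl} has no high-probability version. As in the full-information theory, our general upper bounds are proved by minimax duality and are not computationally efficient. For classes with finite nets we give an explicit algorithm that queries finitely many experts, as required in~\cite{meng}.

\emph{Related Work:} Daniely and Helbertal~\cite{dh} proved that the price of bandit feedback in multiclass classification is $\tilde{\mathcal O}(\sqrt K)$ for every class of \emph{deterministic} experts. They replace the class by one finite set of experts and run Exp4. Randomized experts can differ at all scales, and a single finite set then loses a power of $T$. Foster and Krishnamurthy~\cite{fk} developed a chaining bound for margin losses that applies to randomized experts. To our knowledge it is the best previous general bound. It relies on uniform exploration, and the price it gives grows polynomially with $T$. Chaining under other kinds of partial feedback is studied in~\cite{cggg}. The optimal rates of~\cite{fr} concern a different problem, in which the mean reward belongs to a known class. For switching regret with an unknown number of switches, adaptive adversaries~\cite{mz} are stronger than oblivious ones~\cite{zhang}. That separation concerns several guarantees holding at once, while ours concerns the minimax regret of one known class. Our adaptive lower bound borrows from~\cite{mz} the idea of withdrawing an opportunity once the learner has explored it.

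Several of our tools have precedents. The passage to a Bayesian problem follows~\cite{bdkp,ls}, and the analysis of posterior sampling by information gain is due to~\cite{rvr}. That analysis was chained for linear bandits in~\cite{gouverneur}, and duality was used for high-probability bounds in~\cite{frss}. Our coding lemma is a form of the covering arguments of~\cite{littlestone,bps,rst2}. Drawing one term of a multiscale expansion at random is familiar from unbiased Monte Carlo estimation~\cite{rg}.

\emph{Outline:} Section~\ref{sec:problem} introduces the model and the two complexity measures. Section~\ref{sec:nets} presents the main idea for classes with finite nets. Section~\ref{sec:general} treats arbitrary classes. Section~\ref{sec:examples} derives rates and separations, and Section~\ref{sec:discussion} lists open questions. Deferred proofs are in the appendix.

\section{PROBLEM FORMULATION}\label{sec:problem}
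Let $[n]=\{1,\dots,n\}$, let $K\ge2$, and let $\Delta$ be the set of probability vectors on $[K]$. For $u\in\mathbb R^K$ and $S\subseteq[K]$, write $u(S)=\sum_{a\in S}u(a)$. Products and maxima of vectors are coordinatewise. We set $\Lambda=\ln(2KT)$, and $C$ denotes an absolute constant that may change between occurrences.

A \emph{class of experts} is a nonempty set $\Pi$ of maps from a set $\X$ of contexts to $\Delta$. The learner knows $\Pi$. We write $\pi(S|x)$ for the mass that $\pi(x)$ gives to $S$. In the model of~\cite{meng}, a context is the list of all experts' advice, and structure among the experts is a restriction on the lists that can occur.

In round $t\in[T]$, the adversary sets $x_t\in\X$ and $r_t\in[0,1]^K$. The learner sees $x_t$, draws an action $a_t$, and observes $r_t(a_t)$. Its regret to an expert $\pi$ is
\[
\Reg(\pi)=\sum_{t=1}^T\big(\ip{\pi(x_t)}{r_t}-r_t(a_t)\big).
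\]
Formally, an adversary specifies $(x_t,r_t)$ as a function of $a_1,\dots,a_{t-1}$, and it is oblivious if these functions are constant. Randomized adversaries are mixtures of deterministic ones and are no stronger. Define
\[
\Va_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E\sup_{\pi\in\Pi}\Reg(\pi).
\]
Let $\Vo_T$ be the same quantity for oblivious adversaries. Let $\Vf_T$ be the value for oblivious adversaries when all of $r_t$ is revealed after round $t$. Then $\Vf_T\le\Vo_T\le\Va_T$.

Let $\epsilon>0$ and $\lambda\in(0,1]$. Consider a complete binary tree whose internal nodes carry labels $(x,S,\tau)$ with $x\in\X$, $S\subseteq[K]$, and $\tau\le\lambda$. The tree is \emph{shattered} if every root-to-leaf path has an expert $\pi\in\Pi$ such that
\[
\pi(S|x)\ge\tau\ \text{ where the path turns right},\qquad \pi(S|x)\le\tau-\epsilon\ \text{ where it turns left}.
\]
Let $d(\epsilon,\lambda)$ be the supremum of the depths of shattered trees. It is zero if $\epsilon>\lambda$. The number $d(\epsilon)=d(\epsilon,1)$ is the sequential fat-shattering dimension~\cite{rst} of the functions $(x,S)\mapsto\pi(S|x)$. For real $n>0$, define
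\[
\Phi(n)=\sup_{\epsilon}\ \epsilon\min\Big\{n,\sqrt{n\,d(\epsilon)}\Big\},\qquad
\Psi(n)=\sup_{\epsilon,\lambda}\ \epsilon\min\Big\{n,\sqrt{n\,d(\epsilon,\lambda)/\lambda}\Big\}.
\]
The definitions give $\Phi(n)\le\Psi(n)\le n$ and
\begin{equation}\label{eq:scale}
K\Phi(T/K)\le\sqrt K\,\Phi(T),\qquad K\Psi(T/K)\le\sqrt K\,\Psi(T).
\end{equation}

\section{NONSTOCHASTIC BANDITS WITH FINITE NETS OF EXPERTS}\label{sec:nets}
We first treat a special case that shows why an oblivious adversary helps. Suppose that for every $k\ge1$ there is a finite set $\N_k\subseteq\Pi$ such that each expert is within $2^{-k}/K$ of some member of $\N_k$, uniformly over contexts and actions.

\subsection{The Algorithm}
The algorithm magnifies the small differences between experts until they are experts themselves. Given $(\pi^1,\dots,\pi^k)\in\N_1\times\dots\times\N_k$, set $\ell^0(x)=0$. For $i\in[k]$, let $\ell^i(x)$ be the point of total mass $1-2^{-i}$ on the segment from $\ell^{i-1}(x)$ to
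\[
\max\{\ell^{i-1}(x),\ \pi^i(x)-(2^{-i}/K)\mathbf 1\}.
\]
This point exists because the far end has mass at least $1-2^{-i}$. The map $2^k(\ell^k-\ell^{k-1})$ takes values in $\Delta$. Let $\Gamma_k$ be the set of all maps obtained in this way.

The algorithm has one parameter, a positive integer $L$. Before the game it draws $J$ with $\PP(J=k)=2^{-k}$ for $k\ge1$. If $J\le L$, it runs Exp4 on $\Gamma_J$ for all $T$ rounds, querying only the experts in $\N_1\cup\dots\cup\N_J$. Otherwise it plays arbitrarily.

\subsection{Properties}
We use the fact that Exp4 has expected regret at most $\sqrt{2KT\ln N}$ to each of $N$ experts~\cite[Theorem~4.2]{bcb}. Averaging this bound over $J$ produces Dudley's entropy sum.

\begin{Propn}\label{prop:nets}
For every oblivious adversary and every $\pi\in\Pi$,
\[
\E\,\Reg(\pi)\le 2^{-L}T+\sum_{k=1}^L2^{-k}\Big(2KT\sum_{i\le k}\ln|\N_i|\Big)^{1/2}.
\]
\end{Propn}
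\begin{proof}
Take $\pi^i\in\N_i$ within $2^{-i}/K$ of $\pi$. By induction, $\ell^i\le\pi$. Hence $\pi=\sum_{k\le L}2^{-k}\nu^k+(\pi-\ell^L)$ with $\nu^k\in\Gamma_k$, and the last term is nonnegative with mass $2^{-L}$. Since the contexts and rewards do not depend on $J$, we have $\E\,\Reg(\pi)\le2^{-L}T+\sum_{k\le L}2^{-k}\E[\Reg(\nu^k)\mid J=k]$.
\end{proof}

\section{COMPETING WITH AN ARBITRARY CLASS OF EXPERTS}\label{sec:general}
Proposition~\ref{prop:nets} has two limitations. A learnable class need not have finite nets, and approximating all $K$ coordinates to accuracy $2^{-k}/K$ loses powers of $K$. This section removes both.

\subsection{Tools}
Lemma~\ref{lem:dual} lets us assume that the adversary is drawn from a known prior. Lemma~\ref{lem:code} compresses an expert's answers to a list of \emph{queries} $(x,S)$. Lemma~\ref{lem:chain} converts such compressions into a regret bound for a learner that plays posterior means. All three are proved in the appendix.

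\begin{Lemma}\label{lem:dual}
Consider any family of instances, each consisting of an adversary and a real cost that depends on $(a_1,\dots,a_T)$. Suppose that for every finitely supported prior on the family, some learner has expected cost at most $B$. Then one learner has expected cost at most $B$ on every instance.
\end{Lemma}

\begin{Lemma}\label{lem:code}
Let $d=d(\alpha,\lambda)<\infty$. To each pair of an expert and a list of at most $n$ queries, one can assign a codeword from a set of size at most $(3n/\alpha)^d$ so that the following holds. If two pairs, with experts $\pi$ and $\tilde\pi$, have the same codeword and the same first $i$ queries, then the $i$th query $(x,S)$ satisfies
\[
\big|\min\{\pi(S|x),\lambda\}-\min\{\tilde\pi(S|x),\lambda\}\big|<3\alpha .
\]
\end{Lemma}

In the next assumption, $\F_t$ is what a learner knows before acting in round $t$, and $\G_t$ also includes the adversary. The symbol $\bot$ means that nothing is observed, and every vector is given the value $0$ at $\bot$.

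\begin{Aspn}\label{as:obs}
A finite probability space without null outcomes carries filtrations $\F_t\subseteq\G_t$, $\G_t$-measurable vectors $r_t\in[0,1]^K$, $\F_t$-measurable vectors $e_t$, and variables $b_t\in[K]\cup\{\bot\}$. For all $a\in[K]$, $\PP(b_t=a\mid\G_t)=e_t(a)$. Both $b_t$ and $r_t(b_t)$ are $\F_{t+1}$-measurable.
\end{Aspn}

When comparing two outcomes, we mark values at the second one with a tilde. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\begin{Lemma}\label{lem:chain}
Under Assumption~\ref{as:obs}, let $\ev$ be a nonempty event, and let $\E_\ev$ denote expectation conditional on $\ev$. Let $\eta\in[1/T,1]$ and $A,H\ge1$. Let $u_t\in\Delta$, $W_t\ge0$, and $Y_0,Y_1,\dots$ be random variables defined on $\ev$. Suppose that $\E_\ev W_t\le K$, that $Y_0$ is constant, and that $Y_k$ takes at most $\exp(H^24^k\eta^2T/K)$ values. Suppose also that, for all $t$ and $k$, any two outcomes in $\ev$ with the same atom of $\F_t$ and the same value of $Y_k$ admit a decomposition
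\begin{equation}\label{eq:close}
u_t-\tilde u_t=v+w,\qquad \|v\|_1\le AH\eta,\qquad \sum_a\frac{w(a)^2}{e_t(a)}\le A^24^{-k}(W_t+\tilde W_t).
\end{equation}
Then
\[
\E_\ev\sum_{t=1}^T\ip{u_t-\E_\ev[u_t\mid\F_t]}{r_t}\le CA\Big(H\Lambda\eta T+\sqrt{KT\ln(1/\PP(\ev))}\Big).
\]
\end{Lemma}

\subsection{Oblivious Adversaries}
As in Section~\ref{sec:nets}, we write the best expert as a mixture of components with geometrically decreasing weights. To obtain the right dependence on $K$, we now let the decomposition depend on what has been learned. A first learner takes the half of the expert's mass that leans toward the actions this learner plays often, since it can estimate their rewards well. The other half is doubled and passed to a second learner, and so on. Each doubling makes the task about twice as hard, but the next learner is followed only half as often.

The halves are defined by a total order $\prec$ on $[K]$. For $u\in\Delta$, let $\Max_\prec u$ and $\Min_\prec u$ be the laws of the larger and the smaller of two independent draws from $u$. Then
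\begin{equation}\label{eq:max}
u=\tfrac12\Max_\prec u+\tfrac12\Min_\prec u,\qquad \Max_\prec u=u\phi,\quad\text{where }\ \phi(a)=u(\{b\preceq a\})+u(\{b\prec a\}).
\end{equation}
Lemma~\ref{lem:order}, proved in the appendix, shows that a learner can choose an order consistent with its own play. It also shows that $j$ splittings magnify errors by little more than $2^j$. The initial segments of an order include $\emptyset$ and $[K]$.

\begin{Lemma}\label{lem:order}
(i) For every finitely supported random $u\in\Delta$, there is an order $\prec$ along which $\E\,\Max_\prec u$ is nondecreasing.

(ii) Fix orders $\prec_0,\dots,\prec_j$ and vectors $u^0,\tilde u^0\in\Delta$. Let $u^{i+1}=\Min_{\prec_i}u^i$, $\tilde u^{i+1}=\Min_{\prec_i}\tilde u^i$, and $\xi=u^0-\tilde u^0$. Suppose that $|\xi(P_0\cap\dots\cap P_j)|\le\kappa$ whenever each $P_i$ is an initial segment of $\prec_i$. Then
\[
u^j-\tilde u^j=2^j(z\xi+y)\quad\text{for some $z\in[0,1]^K$ and some $y$ with $\|y\|_1\le2j\kappa$}.
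\]
Moreover, $|u^j(P)-\tilde u^j(P)|\le2^j(2j+1)\kappa$ for every initial segment $P$ of $\prec_j$.
\end{Lemma}

We can now state the main result. Its first inequality is the standard full-information lower bound~\cite{bps,rst}, which we include for completeness.

\begin{Thm}\label{thm:obl}
For every class of experts and all $K\ge2$ and $T\ge1$,
\[
\tfrac18\Phi(T)\le\Vf_T\le\Vo_T\le C\Lambda^{5}\big(1+K\Phi(T/K)\big).
\]
\end{Thm}

\begin{Cor}\label{cor:price}
For every class of experts,
\[
\Vo_T\le C\Lambda^5\big(1+\sqrt K\,\Vf_T\big)\qquad\text{and}\qquad \Vo_{KT}\le C\Lambda^5\big(1+K\,\Vf_T\big).
\]
\end{Cor}

The first part of the corollary follows from \eqref{eq:scale}, and the second from the upper bound at horizon $KT$.

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
\emph{Lower bound.} Fix $\epsilon$ with $d(\epsilon)\ge1$, and take a shattered tree of depth $D=\min\{d(\epsilon),T\}$. Use $D$ blocks of $n=\lfloor T/D\rfloor\ge T/(2D)$ rounds, and set all rewards to $1/2$ in leftover rounds. During the block at node $(x,S,\tau)$, show $x$. Give reward $(1+Z_t)/2$ on $S$ and $1/2$ elsewhere, where the $Z_t$ are independent fair signs. Turn right if their sum $G$ over the block is nonnegative, and left otherwise.

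Every learner has expected total reward $T/2$. In each block, the expert of the resulting path exceeds $n/2$ in expectation by
\[
\tfrac12\E\big[G\,(\pi(S|x)-\tau+\epsilon/2)\big]\ge\tfrac\epsilon4\E|G|\ge\tfrac\epsilon4\sqrt{n/2},
\]
where the last step is Khintchine's inequality. The sum over blocks is at least $\epsilon\sqrt{TD}/8$.

\emph{Upper bound.} Let $m=T/K$, $\eta=\max\{\Phi(m)/m,1/T\}$, and $L=\lceil\log_2(2T)\rceil$. The definition of $\Phi$ gives
\begin{equation}\label{eq:dim}
d(\alpha)\le m\eta^2/\alpha^2\qquad\text{for all }\alpha>\eta .
\end{equation}
Fix a finitely supported prior on instances, each consisting of a sequence $(x_t,r_t)_{t\le T}$ and an expert $\pi$. By Lemma~\ref{lem:dual}, it suffices to find a learner with $\E\,\Reg(\pi)\le C\Lambda^5\eta T$ under this prior.

\emph{Step 1: virtual learners.} We define learners $j=0,\dots,L-1$ with action distributions $q_t^j$. In round $t$, an index $I_t$ is drawn uniformly from $\{0,\dots,L-1\}$, independently of the instance and the past. An action $c_t$ is then drawn from $q_t^{I_t}$. Learner $j$ sees every context. It receives $(I_t,c_t,r_t(c_t))$ if $I_t\le j$, and a blank otherwise. Let $\F_t^j$ be its information after seeing $x_t$, so that $\F^0_t\subseteq\dots\subseteq\F_t^{L-1}$.

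We define the $q^j_t$ by induction on $t$ and, within a round, on $j$. Set $u_t^0=\pi(x_t)$. On each atom of $\F_t^j$, apply Lemma~\ref{lem:order}(i) to the conditional law of $u_t^j$ to obtain an order $\prec_t^j$. Set
\[
\nu_t^j=\Max_{\prec_t^j}u_t^j,\qquad q_t^j=\E[\nu_t^j\mid\F_t^j],\qquad u_t^{j+1}=\Min_{\prec_t^j}u_t^j .
\]
Then $q^j_t$ is nondecreasing along $\prec^j_t$, and \eqref{eq:max} gives
\begin{equation}\label{eq:mix}
\pi(x_t)=\sum_{j<L}2^{-j-1}\nu_t^j+2^{-L}u_t^L .
\end{equation}

\emph{Step 2: the real learner.} Before the game, draw $J\in\{0,\dots,L-1\}$ with $\PP(J\ge j)=2^{-j}L/(L-j)$. This is a valid law, since these numbers start at $1$ and do not increase. In round $t$, play $c_t$ if $I_t\le J$. Otherwise play a fresh draw from $q_t^J$ and discard the observation. The real learner always has the information $\F_t^J$, so it can compute $q_t^0,\dots,q_t^J$ and carry out this rule.

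Because the adversary is oblivious, the process of Step~1 is independent of $J$. The real action is drawn from $q_t^{\min\{I_t,J\}}$. The index $\min\{I_t,J\}$ is independent of $(r_t,q_t^0,\dots,q_t^{L-1})$, and it is at least $j$ with probability $2^{-j}$ for $j<L$. It therefore equals $j$ with probability at least $2^{-j-1}$. Since rewards are nonnegative, \eqref{eq:mix} yields
\begin{equation}\label{eq:sum}
\E\,\Reg(\pi)\le1+\sum_{j<L}2^{-j-1}R_j,\qquad R_j=\E\sum_{t=1}^T\ip{\nu_t^j-q_t^j}{r_t}.
\end{equation}

Fix $j$. We bound $R_j$ by applying Lemma~\ref{lem:chain} to the vectors $\nu_t^j$, with $\ev$ the whole space and $\F_t=\F_t^j$. Let $\G_t$ be generated by the instance and $(I_s,c_s)_{s<t}$. Let $b_t=c_t$ if $I_t=j$, and $b_t=\bot$ otherwise. After null outcomes are discarded, Assumption~\ref{as:obs} holds with $e_t=q_t^j/L$. Put $W_t=\sum_a\nu_t^j(a)/q_t^j(a)$, so that $\E W_t\le K$.

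\emph{Step 3: the codes.} For $k\ge1$ and $\epsilon=2^{-k}$, let $Y_k$ collect the codewords of $\pi$ from Lemma~\ref{lem:code}, with $\lambda=1$, for the following lists. Each list is written out round by round according to a fixed rule.
\begin{itemize}
\item One list has accuracy $\alpha=\epsilon+\eta$. It contains all queries $(x_t,P_0\cap\dots\cap P_j)$, where $P_i$ is an initial segment of $\prec_t^i$. There are at most $(K+1)^L$ of them per round.
\item For each $s\in\{1,2,4,\dots\}$ with $s<2K$, one list has accuracy $\alpha=\epsilon\sqrt s+\eta$. It contains all queries $(x_t,S)$ with $|S|\le s$. There are at most $(K+1)^s$ of them per round.
\end{itemize}
By \eqref{eq:dim} and $\alpha\ge1/T$, the logarithm of the number of values of $Y_k$ is at most
\[
\frac{m\eta^2}{\epsilon^2}\ln\big(3T^2(K+1)^L\big)+\sum_s\frac{m\eta^2}{s\epsilon^2}\ln\big(3T^2(K+1)^s\big)\le C\Lambda^24^k\eta^2m .
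\]
We may thus take $H=C\Lambda$.

\emph{Step 4: verification of \eqref{eq:close}.} Consider two outcomes in the same atom of $\F_t^j$ with the same $Y_k$. They share the contexts and the orders of learners $0,\dots,j$ through round $t$, so their lists agree through that round. Let $\xi=\pi(x_t)-\tilde\pi(x_t)$. By Lemma~\ref{lem:code}, the hypothesis of Lemma~\ref{lem:order}(ii) holds with $\kappa=3(\epsilon+\eta)$, and
\[
|\xi(S)|\le3\big(\epsilon\sqrt{2|S|}+\eta\big)\qquad\text{for all }S\subseteq[K].
\]
For $k=0$ and $\epsilon=1$, both statements hold trivially.

Treating positive and negative coordinates separately, we see that the $i$ largest values of $|\xi(a)|$ sum to at most $6(\epsilon\sqrt{2i}+\eta)$. The coordinates of rank $i\le\eta^2/\epsilon^2$ therefore have $\ell_1$ norm at most $15\eta$. A coordinate of rank $i>\eta^2/\epsilon^2$ has magnitude at most $15\epsilon/\sqrt i$, so these coordinates have $\ell_2$ norm at most $15\epsilon\sqrt{1+\ln K}$.

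Write $u,\nu,q,W$ for $u_t^j,\nu_t^j,q_t^j,W_t$, and let $\nu=u\phi$ as in \eqref{eq:max}. Lemma~\ref{lem:order}(ii) gives $u-\tilde u=2^j(z\xi+y)$ with $\|y\|_1\le2j\kappa$, as well as $\|\phi-\tilde\phi\|_\infty\le2^{j+1}(2j+1)\kappa$. Split $\xi$ by rank as above, and split $y$ and $\phi-\tilde\phi$ into scalar multiples in the ratio $\eta:\epsilon$. With $B=C2^j\Lambda$, we obtain
\begin{align*}
u-\tilde u&=v_1+w_1, & \|v_1\|_1&\le B\eta, & \|w_1\|_2&\le B\epsilon,\\
\phi-\tilde\phi&=v_2+w_2, & \|v_2\|_\infty&\le B\eta, & \|w_2\|_\infty&\le B\epsilon .
\end{align*}
Hence $\nu-\tilde\nu=v+w$, where $v=v_1\phi+\tilde uv_2$ and $w=w_1\phi+\tilde uw_2$. Since $0\le\phi\le2$, we have $\|v\|_1\le3B\eta$. Since $q$ is nondecreasing along the order,
\[
\phi(a)^2\le4u(\{b\preceq a\})^2=4\sum_{b\preceq a}\nu(b)\le4q(a)W .
\]
We also have $\tilde u(a)^2\le\tilde\nu(a)$. It follows that
\[
\sum_a\frac{w(a)^2}{e_t(a)}\le2L\sum_a\frac{w_1(a)^2\phi(a)^2+\tilde u(a)^2w_2(a)^2}{q(a)}\le8LB^2\epsilon^2(W+\tilde W).
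\]
Thus \eqref{eq:close} holds with $A=3B\sqrt L$, and Lemma~\ref{lem:chain} gives $R_j\le C2^j\Lambda^{7/2}\eta T$. Substituting into \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Adaptive Adversaries}
The learners above concentrate their most expensive exploration in rare runs of the game. An adaptive adversary can recognize such a run and stop offering anything in it. Suppose that the experts disagree only about actions to which they give probability about $\lambda$. The learner can then afford to sample these actions only at rate $\lambda$, which multiplies the variance of its estimates by $1/\lambda$. Theorem~\ref{thm:ad} shows that this effect, which $\Psi$ measures, accounts for the whole difference between the two adversaries. The proof uses the same tools and is given in the appendix.

\begin{Thm}\label{thm:ad}
For every class of experts and all $K\ge2$ and $T\ge1$,
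\[
\tfrac1{128}\Psi(T)\le\Va_T\le C\Lambda^2\big(1+K\Psi(T/K)\big).
\]
The lower bound holds even with $\sup_\pi\E\,\Reg(\pi)$ in place of $\E\sup_\pi\Reg(\pi)$. Moreover, for every $\delta\in(0,1)$ there is a learner that satisfies, against every adversary and with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}\Reg(\pi)\le C\Lambda^2\big(1+K\Psi(T/K)\big)+C\sqrt{KT\ln(1/\delta)}.
\]
\end{Thm}

\section{EXAMPLES}\label{sec:examples}
\emph{The factor $\sqrt K$.} By \eqref{eq:scale}, the two sides of each theorem differ by at most $\tilde{\mathcal O}(\sqrt K)$. No bound in terms of $K$, $T$, and these dimensions can close this gap. Let $K$ be a power of two. Compare the $K$ constant deterministic experts with the $K$ deterministic experts that map $[\log_2K]$ to $\{1,2\}$. Both classes have $d(\epsilon,\lambda)=\log_2K$ for all $\epsilon\le\lambda$, and both have $\Vf_T=\mathcal O(\sqrt{T\ln K})$. For $T\ge K$, the first has bandit regret $\Omega(\sqrt{KT})$~\cite{auer}. The second uses only two actions and has bandit regret $\tilde{\mathcal O}(\sqrt T)$.

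\emph{Polynomial entropy.} A shattered tree of depth $d$ forces every sequential $\ell_\infty$ cover at a scale below $\epsilon/(2K)$ to have at least $2^d$ elements. For fixed $K$, the next corollary therefore covers all classes of sequential entropy $\mathcal O(\epsilon^{-p})$. Its rates are attained by the following class, with $K=2$ and $\X=\{1,2,\dots\}$:
\[
\Pi_p=\Big\{\pi:\ \sum_{x}\pi(\{1\}|x)^p\le1\Big\}.
\]

\begin{Cor}\label{cor:rates}
If $d(\epsilon)=\mathcal O(\epsilon^{-p})$ and $T\ge K$, then
\[
\Vo_T=\tilde{\mathcal O}\Big(K(T/K)^{\max\{\frac12,\frac{p-1}{p}\}}\Big),\qquad
\Va_T=\tilde{\mathcal O}\Big(K(T/K)^{\max\{\frac12,\frac{p}{p+1}\}}\Big).
\]
Both exponents are optimal for every $p>0$. In particular, $\Pi_2$ has $\Vo_T=\tilde\Theta(\sqrt T)$ and $\Va_T=\tilde\Theta(T^{2/3})$.
\end{Cor}
\begin{proof}
Only $\epsilon\le\lambda\le1$ contributes to $\Phi$ and $\Psi$, and $d(\epsilon,\lambda)\le d(\epsilon)$. Up to constants, $\Phi(n)$ is thus at most $\sup_{\epsilon\le1}\min\{\epsilon n,\sqrt{n\epsilon^{2-p}}\}$, and $\Psi(n)$ is at most $\sup_{\epsilon\le1}\min\{\epsilon n,\sqrt{n\epsilon^{1-p}}\}$. This gives the upper bounds.

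Any class with two distinct experts has $\Phi(T)=\Omega(\sqrt T)$, which settles $p\le1$. For $p\ge1$ and $\epsilon\le1$, we claim that $\Pi_p$ has $d(\epsilon,\epsilon)=d(\epsilon)=\lfloor\epsilon^{-p}\rfloor$. The class realizes every assignment of the values $0$ and $\epsilon$ to that many contexts. Conversely, in a shattered tree, always follow the branch that forces $\pi(\{1\}|x)$ upward. The other branch is also realized, so each visit to $x$ raises the forced lower bound by at least $\epsilon$. If $x$ is visited $k_x$ times, then $\sum_x k_x\epsilon^p\le\sum_x(k_x\epsilon)^p\le1$, which proves the claim. Now take $\epsilon=T^{-1/p}$ in $\Phi(T)$ and $\epsilon=\lambda=T^{-1/(p+1)}$ in $\Psi(T)$.
\end{proof}

\emph{Expectation and high probability.} The learner of Theorem~\ref{thm:obl} may offset a typical shortfall with rare runs in which it beats every expert by a wide margin. The following result, proved in the appendix, shows that this cannot be avoided.

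\begin{Propn}\label{prop:hp}
For every sufficiently large $T$, there is a finite class with $K=2$ and $\Vo_T\le C\sqrt{T\ln T}$ such that, for every learner, some oblivious adversary gives $\PP\big(\sup_\pi\Reg(\pi)\ge T^{2/3}/8\big)\ge1/3$.
\end{Propn}

\section{DISCUSSION}\label{sec:discussion}
For a fixed number of actions, Theorems~\ref{thm:obl} and~\ref{thm:ad} determine the minimax regret of every class of experts up to polylog factors. Against an oblivious adversary it equals the full-information regret, so every full-information bound for a class of experts transfers to bandits. Against an adaptive adversary it also depends on how small the probabilities are on which the experts disagree.

We have not optimized the logarithms, and three further questions remain. The first is to find a finer complexity measure that gives the dependence on $K$ for each individual class. The second is to characterize high-probability regret against oblivious adversaries, which Theorem~\ref{thm:ad} bounds from above and Proposition~\ref{prop:hp} separates from $\Vo_T$. The third is to attain our rates efficiently for specific classes.

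\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
A learner with internal randomness is equivalent to a map from observable histories to $\Delta$, namely the conditional law of its next action. The set of such maps is compact in the product topology. Each instance generates finitely many histories, so its expected cost is a continuous function of the map. For any finite subfamily of instances, the game is finite, and von Neumann's theorem gives a learner with expected cost at most $B$ on all of them. The finite intersection property completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The claim is trivial if $\alpha>\lambda$. Otherwise, call $\lfloor\min\{\pi(S|x),\lambda\}/\alpha\rfloor$ the \emph{level} of $\pi$ at $(x,S)$. There are at most $2/\alpha$ levels. The dimension of a subclass means its own $d(\alpha,\lambda)$, with value $-1$ for the empty class.

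Partition a subclass $U$ of dimension $D\ge0$ by level at a query $(x,S)$. Two parts with levels $l$ and $l'\ge l+2$ cannot both have dimension $D$. If they did, joining their shattered trees under the root $(x,S,l'\alpha)$ would give a tree of depth $D+1$ shattered by $U$.

To encode $\pi$, start with $U=\Pi$ and read the queries in order. At each query, guess the level whose part of $U$ has the largest dimension, breaking ties by a fixed rule. If the level of $\pi$ differs from the guess by at least $2$, record the position and the level of $\pi$, and replace $U$ by the part containing $\pi$. Each record lowers the dimension of $U$, so there are at most $d$ records. They form the codeword, which has at most $(1+2n/\alpha)^d\le(3n/\alpha)^d$ values.

Two pairs with the same codeword and the same first $i$ queries lead to the same $i$th guess. Their levels at that query are either recorded, and hence equal, or both within $1$ of the guess. Their truncated values therefore differ by less than $3\alpha$.
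\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\bar r_t=\E[r_t\mid\F_t]$, without conditioning on $\ev$. We first show that if a variable $Y$ on $\ev$ takes at most $N$ values, then
\begin{equation}\label{eq:info}
\E_\ev\sum_{t,a}e_t(a)\big(\E_\ev[r_t(a)\mid\F_t,Y]-\bar r_t(a)\big)^2\le16\ln\frac{N}{\PP(\ev)} .
\end{equation}
For each value $y$, let $g_t^y=\E[r_t\mid\F_t,\ev,Y=y]-\bar r_t$, with $g^y_t=0$ on atoms of $\F_t$ that miss $\ev\cap\{Y=y\}$. This is an $\F_t$-measurable vector in $[-1,1]^K$, defined on the whole space. Put
\[
X_t^y=g_t^y(b_t)\,(r_t-\bar r_t)(b_t),\qquad
\bar X_t^y=\sum_ae_t(a)g_t^y(a)\,(r_t-\bar r_t)(a),\qquad
Q_t^y=\sum_ae_t(a)g_t^y(a)^2 .
\]
Then $X_t^y$ is $\F_{t+1}$-measurable, $|X_t^y|\le1$, and
\[
\E[X_t^y\mid\G_t]=\bar X_t^y,\qquad \E[X_t^y\mid\F_t]=0,\qquad \E[(X_t^y)^2\mid\G_t]\le Q_t^y .
\]
We use $\exp(z)\le1+z+z^2$ for $|z|\le1$, once along $(\F_t)$ and once along $(\G_t)$, to get
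\[
\E\exp\sum_t\Big(\frac{X_t^y}4-\frac{Q_t^y}{16}\Big)\le1,\qquad
\E\exp\sum_t\Big(\frac{\bar X_t^y-X_t^y}4-\frac{Q_t^y}{16}\Big)\le1 .
\]
If $\E\exp(U^y)\le1$ for each $y$, then Jensen's inequality gives $\E_\ev U^Y\le\ln\E_\ev\sum_y\exp(U^y)\le\ln(N/\PP(\ev))$. Applying this to both sums and adding yields
\[
\E_\ev\sum_t\big(\bar X_t^Y/4-Q_t^Y/8\big)\le2\ln(N/\PP(\ev)).
\]
Conditioning on $(\F_t,Y)$ shows that $\E_\ev\bar X_t^Y=\E_\ev Q_t^Y$, and \eqref{eq:info} follows.

We now chain this estimate. Let $u_t^k=\E_\ev[u_t\mid\F_t,Y_0,\dots,Y_k]$ and $h_t^k=\E_\ev[r_t\mid\F_t,Y_0,\dots,Y_k]-\bar r_t$. Let $M=\lceil\log_2(\sqrt K/\eta)\rceil\le C\Lambda$. The tower property gives $\E_\ev\ip{u_t-u_t^0}{\bar r_t}=0$ and $\E_\ev\ip{u_t^{k+1}-u_t^k}{r_t-\bar r_t}=\E_\ev\ip{u_t-u_t^k}{h_t^{k+1}}$. Therefore
\begin{equation}\label{eq:tele}
\E_\ev\ip{u_t-u_t^0}{r_t}=\sum_{k=0}^{M-1}\E_\ev\ip{u_t-u_t^k}{h_t^{k+1}}+\E_\ev\ip{u_t-u_t^M}{r_t-\bar r_t}.
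\end{equation}
The vector $u_t-u_t^k$ is the average of $u_t-\tilde u_t$ over the outcomes of $\ev$ with the same atom of $\F_t$ and the same $Y_0,\dots,Y_k$. Averaging \eqref{eq:close} and using convexity, we can write it as $v+w$ with $\|v\|_1\le AH\eta$ and $\E_\ev\sum_aw(a)^2/e_t(a)\le2KA^24^{-k}$. By Cauchy--Schwarz, any random vectors $g_t\in[-1,1]^K$ satisfy
\begin{equation}\label{eq:cs}
\E_\ev\sum_t\ip{u_t-u_t^k}{g_t}\le AH\eta T+A2^{-k}\Big(2KT\;\E_\ev\sum_{t,a}e_t(a)g_t(a)^2\Big)^{1/2}.
\end{equation}
The tuple $(Y_0,\dots,Y_{k+1})$ takes at most $\exp(8H^24^k\eta^2T/K)$ values. For $g_t=h_t^{k+1}$, inequality \eqref{eq:info} therefore bounds the right side of \eqref{eq:cs} by
\[
17AH\eta T+6A2^{-k}\sqrt{KT\ln(1/\PP(\ev))}.
\]
For $k=M$ and $g_t=r_t-\bar r_t$, the right side is at most $3AH\eta T$, because $\sum_ae_t(a)\le1$. Summing these bounds according to \eqref{eq:tele} proves the lemma.
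\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
(i) Write $q_\prec=\E\,\Max_\prec u$, and choose $\prec$ to maximize $\|q_\prec\|_2$. Let $\prec'$ be an order along which $q_\prec$ is nondecreasing. Of any two actions, the $\prec'$-larger one has the larger value of $q_\prec$, so $\ip{q_\prec}{q_{\prec'}}\ge\ip{q_\prec}{q_\prec}$. Hence $\|q_{\prec'}-q_\prec\|_2^2\le\|q_{\prec'}\|_2^2-\|q_\prec\|_2^2\le0$. Thus $q_{\prec'}=q_\prec$, and $\prec'$ is the required order.

(ii) Consider a knockout tournament among $n=2^j$ actions in which the $\prec_i$-smaller action of each pair survives stage $i=0,\dots,j-1$. Then $u^j$ is the law of the final survivor when the entrants are drawn independently from $u^0$, and likewise for $\tilde u^j$. We have
\[
(u^0)^{\otimes n}-(\tilde u^0)^{\otimes n}=\sum_{l=1}^n(u^0)^{\otimes(l-1)}\otimes\xi\otimes(\tilde u^0)^{\otimes(n-l)} .
\]
So $2^{-j}(u^j-\tilde u^j)$ is an average of images of the signed measure $\xi$, each under a map that sends one entrant to the final survivor while all other entrants are fixed.

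Fix such a map. The opponents $o_0,\dots,o_{j-1}$ on the path of the free entrant are then fixed. Let $S_i=\{a:a\prec_ho_h\text{ for all }h<i\}$, with $S_0=[K]$. The map is the identity on $S_j$. It is constant on each $S_i\setminus S_{i+1}$, because there the survivor of stage $i$ is $o_i$. The image of $\xi$ is therefore $\mathbf 1_{S_j}\xi$ plus $j$ point masses with weights $\xi(S_i)-\xi(S_{i+1})$. Each $S_i$ is an intersection of initial segments, so each weight has magnitude at most $2\kappa$. Averaging gives the decomposition. The last claim follows in the same way from $|\xi(S_j\cap P)|\le\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ad}}

\begin{proof}[Proof of the upper bounds]
Let $m=T/K$ and $\eta=\max\{\Psi(m)/m,1/T\}$. The definition of $\Psi$ gives
\begin{equation}\label{eq:dim2}
d(\alpha,\lambda)\le\lambda m\eta^2/\alpha^2\qquad\text{for all }\alpha>\eta .
\end{equation}
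Fix a finitely supported prior on adversaries. An outcome $\omega$ consists of an adversary in the support and a sequence of $T$ actions. The set of outcomes does not depend on the learner. Fix a nonempty set $\ev$ of outcomes and an expert $\pi_\omega$ for each $\omega\in\ev$. We claim that some learner satisfies
\begin{equation}\label{eq:claim}
\E_\ev\,\Reg(\pi_\omega)\le C\Lambda^2\eta T+C\sqrt{KT\ln(1/\PP(\ev))}.
\end{equation}

Both upper bounds follow from this claim and Lemma~\ref{lem:dual}. For the expectation, let $\ev$ contain all outcomes, and let $\pi_\omega$ attain $\sup_\pi\Reg(\pi)$ up to $1$. For the tail bound, let $B$ be the right side of \eqref{eq:claim} with $\delta$ in place of $\PP(\ev)$. Let $\ev=\{\sup_\pi\Reg(\pi)>B\}$, and let $\pi_\omega$ witness this inequality. Either $\ev$ is empty or \eqref{eq:claim} forces $\PP(\ev)<\delta$. We then apply Lemma~\ref{lem:dual} with the indicator of this event as the cost.

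\emph{The learner.} Let $\F_t$ be the observable history including $x_t$, and let $\G_t$ be generated by the adversary and $a_1,\dots,a_{t-1}$. Put $u_t=\pi_\omega(x_t)$ on $\ev$, and $\rho=1/(2KT)$. We seek action distributions $q_t$ that satisfy
\[
q_t=(1-K\rho)\,\E_\ev[u_t\mid\F_t]+\rho\mathbf 1
\]
on the atoms of $\F_t$ that meet $\ev$, and are uniform on the other atoms. The right side depends on the learner through the law of $\omega$. Learners whose action probabilities are all at least $\rho$ form a compact convex set of finite dimension. On this set every outcome has positive probability, so the right side defines a continuous map of the set into itself. Brouwer's theorem gives a fixed point.

For this learner, Assumption~\ref{as:obs} holds with $b_t=a_t$ and $e_t=q_t$. The variable $W_t=\frac12\sum_au_t(a)/q_t(a)$ satisfies $\E_\ev W_t\le K$.

\emph{The codes.} Let $k\ge1$ and $\epsilon=2^{-k}$. For each $\mu\in\{2^{-i}:0\le i\le\lceil\log_2(KT)\rceil\}$, set
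\[
s=\big\lceil\eta/(\epsilon\sqrt\mu)\big\rceil,\qquad \alpha=2s\epsilon\sqrt\mu>\eta,\qquad \lambda=\min\{1,s\mu\}.
\]
Use Lemma~\ref{lem:code} to encode $\pi_\omega$ on the list of all $(x_t,S)$ with $|S|\le s$, written out round by round. By \eqref{eq:dim2}, the logarithm of the number of codewords is at most
\[
\frac{m\eta^2}{4s\epsilon^2}\ln\big(3T^2(K+1)^s\big)\le C\Lambda4^k\eta^2m .
\]
Let $Y_k$ collect these codewords over all $\mu$. The size condition of Lemma~\ref{lem:chain} then holds with $H=C\Lambda$.

\emph{Verification of \eqref{eq:close}.} Take two outcomes in $\ev$ with the same atom of $\F_t$ and the same $Y_k$. Let $\xi=u_t-\tilde u_t$ and
\[
G_\mu=\big\{a:\ \mu/2<\max\{u_t(a),\tilde u_t(a)\}\le\mu\big\}.
\]
If $S\subseteq G_\mu$ and $|S|\le s$, then $u_t(S)$ and $\tilde u_t(S)$ are at most $\lambda$, so $|\xi(S)|<6s\epsilon\sqrt\mu$. Hence the set $S^+=\{a\in G_\mu:\xi(a)\ge6\epsilon\sqrt\mu\}$ has fewer than $s$ elements. If it is nonempty, then $s\ge2$, so $s\le2\eta/(\epsilon\sqrt\mu)$ and $\xi(S^+)\le12\eta$. The same argument applies to the set $S^-$ defined with $-\xi$.

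Let $v$ be the restriction of $\xi$ to all the sets $S^\pm$ and to the actions that lie in no $G_\mu$. The latter contribute at most $1/T\le\eta$, so $\|v\|_1\le C\Lambda\eta$. The remainder $w=\xi-v$ satisfies
\[
w(a)^2\le72\epsilon^2\big(u_t(a)+\tilde u_t(a)\big).
\]
For $k=0$ the same inequality holds with $v=0$. This proves \eqref{eq:close} with $A=12$ and $H=C\Lambda$.

\emph{Conclusion.} Let $X=\sum_t(\ip{q_t}{r_t}-r_t(a_t))$. On $\ev$ we have
\[
\Reg(\pi_\omega)\le\sum_t\ip{u_t-\E_\ev[u_t\mid\F_t]}{r_t}+K\rho T+X .
\]
Hoeffding's lemma gives $\E\exp(\theta X)\le\exp(\theta^2T/8)$ for all $\theta>0$. Jensen's inequality and optimization over $\theta$ then give $\E_\ev X\le\sqrt{T\ln(1/\PP(\ev))/2}$. Lemma~\ref{lem:chain} bounds the first sum, and \eqref{eq:claim} follows.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\epsilon\le\lambda$ with $d(\epsilon,\lambda)\ge1$, and take a shattered tree of depth $D=\min\{d(\epsilon,\lambda),T\}$. Before the game, the adversary draws a uniformly random path. Let $\pi$ be its expert. There is one block of $n=\lfloor T/D\rfloor$ rounds for each internal node on the path, and all rewards in leftover rounds are $1/2$. Set
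\[
h=\lceil\sqrt{\lambda n}\rceil,\qquad\theta=\frac1{2h},\qquad\gamma=\frac{\theta\epsilon}{4\lambda}\le\frac\theta4 .
\]

Consider the block at node $(x,S,\tau)$. Let $\sigma=1$ if the path turns right there, and $\sigma=-1$ otherwise. The adversary shows $x$ and maintains a number $z_t$ that starts at $0$. Call round $t$ \emph{live} if $|z_t|<1/2$. In a live round, the adversary draws a fresh sign $Z_t$ with mean $\sigma\theta/(1+\sigma z_t)$. It gives reward $1/2+(Z_t-\gamma)/4$ on $S$ and $1/2$ elsewhere. In other rounds all rewards are $1/2$. It sets $z_{t+1}=z_t+\theta Z_t$ if the round is live and $a_t\in S$, and $z_{t+1}=z_t$ otherwise.

Let $\mathcal H_t$ consist of the learner's history and the earlier turns of the path. We claim that $\E[\sigma\mid\mathcal H_t]=z_t$. This holds at the start of the block. If it holds in a live round, then
\[
\PP(\sigma=i,\ Z_t=\zeta\mid\mathcal H_t)=\tfrac14\big(1+i(z_t+\theta\zeta)\big),\qquad i,\zeta\in\{-1,1\}.
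\]
Since $a_t$ is independent of $(\sigma,Z_t)$ given $\mathcal H_t$, Bayes' rule proves the claim for the next round. The display also shows that $Z_t$ is a fair sign given $\mathcal H_t$. Relative to the baseline $1/2$, the learner thus loses $\gamma/4$ in expectation whenever it plays in $S$ during a live round.

Given $\mathcal H_t$ and the whole path, the mean of $Z_t-\gamma$ has the sign of $\sigma$. The shattering property therefore gives, in a live round,
\begin{align*}
\E\big[\pi(S|x)(Z_t-\gamma)\mid\mathcal H_t\big]
&\ge\tau\,\frac{1+z_t}2\Big(\frac{\theta}{1+z_t}-\gamma\Big)-(\tau-\epsilon)\,\frac{1-z_t}2\Big(\frac{\theta}{1-z_t}+\gamma\Big)\\
&\ge\frac{\theta\epsilon}2-\gamma\lambda=\frac{\theta\epsilon}4 .
\end{align*}
So the expert gains at least $\theta\epsilon/16$ over the baseline per live round.

Let $\beta$ be the probability that $|z|=1/2$ at the end of the block. The expected number of live rounds is at least $(1-\beta)n$. The process $z_t$ is a martingale whose nonzero steps have size $\theta$. Its final second moment is at least $\beta/4$, so the expected number of live plays in $S$ is at least $\beta/(4\theta^2)$. The expected regret in the block is thus at least
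\[
(1-\beta)\frac{\epsilon n}{32h}+\beta\frac{\epsilon h}{32\lambda}\ge\frac{\epsilon}{64}\min\big\{n,\sqrt{n/\lambda}\big\}.
\]
Summing over the blocks and using $Dn\ge T/2$ gives at least $\frac{\epsilon}{128}\min\{T,\sqrt{T\,d(\epsilon,\lambda)/\lambda}\}$. Some realization of the adversary's randomness attains this bound, and that realization fixes $\pi$ before the game.
\end{proof}

\section{Proof of Proposition~\ref{prop:hp}}
\begin{proof}
Let $\X=[T]$, $n=\lceil T^{2/3}\rceil$, and $\epsilon=16n/T\le1$. Embed $[T]$ in a field of characteristic two and size at most $2T$. Compose a uniformly random polynomial of degree less than $n$ with the indicator of a fixed quarter of the field. This gives a random function $f:[T]\to\{0,1\}$ with at most $(2T)^n$ realizations, whose values are $n$-wise independent with mean $1/4$. For each realization $f$, and for $f=0$, the class contains the expert with $\pi_f(\{1\}|x)=\epsilon f(x)$.

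Consider the learner that, with probability $\epsilon$, runs Exp4 on the deterministic experts that play action $1$ exactly when $f(x)=1$, and otherwise always plays action $2$. Against an oblivious adversary its expected regret is at most $C\epsilon\sqrt{Tn\ln T}\le C\sqrt{T\ln T}$.

For the lower bound, let $x_t=t$ and $r_t(2)=1/2$. In one environment the $r_t(1)$ are independent Bernoulli variables with mean $1/4$. In another, $r_t(1)=f(t)$ for the random $f$. Let $F$ be the event that the learner plays action $1$ at least $n$ times. This event is determined by the learner's randomness and at most $n-1$ observed rewards of action $1$, so it has the same probability in both environments.

If $\PP(F)\ge1/2$, use the first environment. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the first $n'$ observed rewards of action $1$ average at most $3/8$ for every $n'\ge n$. On $F$, the regret to $\pi_0$ is then at least $n/8$.

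If $\PP(F)<1/2$, use the second environment. By Chebyshev's inequality, $\sum_tf(t)\ge T/8$ with probability $1-o(1)$, and then $\pi_f$ earns at least $T/2+n$. Outside $F$ the learner earns at most $T/2+n/2$.

In both cases the regret is at least $n/8$ with probability at least $1/2-o(1)$. By averaging, the same holds for some fixed reward sequence.
\end{proof}

\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{beygelzimer} A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire, ``Contextual bandit algorithms with supervised learning guarantees,'' in \emph{AISTATS}, 2011.
\bibitem{kale} S. Kale, ``Multiarmed bandits with limited expert advice,'' in \emph{COLT}, 2014.
\bibitem{chase} Z. Chase, S. Ito, and I. Mehalel, ``A tight lower bound for non-stochastic multi-armed bandits with expert advice,'' arXiv:2511.00257, 2025.
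\bibitem{meng} X. F. Meng, T. Sarkar, and M. A. Dahleh, ``Nonstochastic bandits with infinitely many experts,'' arXiv:2102.05164, 2021.
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari, ``Online learning via sequential complexities,'' \emph{J. Mach. Learn. Res.}, 2015.
\bibitem{fk} D. J. Foster and A. Krishnamurthy, ``Contextual bandits with surrogate losses: Margin bounds and efficient algorithms,'' in \emph{NeurIPS}, 2018.
\bibitem{dh} A. Daniely and T. Helbertal, ``The price of bandit information in multiclass online classification,'' in \emph{COLT}, 2013.
\bibitem{cggg} N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, ``Algorithmic chaining and the role of partial feedback in online nonparametric learning,'' in \emph{COLT}, 2017.
\bibitem{fr} D. J. Foster and A. Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' in \emph{ICML}, 2020.
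\bibitem{mz} T. V. Marinov and J. Zimmert, ``The Pareto frontier of model selection for general contextual bandits,'' in \emph{NeurIPS}, 2021.
\bibitem{zhang} M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{bdkp} S. Bubeck, O. Dekel, T. Koren, and Y. Peres, ``Bandit convex optimization: $\sqrt T$ regret in one dimension,'' in \emph{COLT}, 2015.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, ``An information-theoretic approach to minimax regret in partial monitoring,'' in \emph{COLT}, 2019.
\bibitem{rvr} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{gouverneur} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. J. Oechtering, and M. Skoglund, ``Chained information-theoretic bounds and tight regret rate for linear bandit problems,'' arXiv:2403.03361, 2024.
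\bibitem{frss} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, ``On the complexity of adversarial decision making,'' in \emph{NeurIPS}, 2022.
\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, 1988.
\bibitem{bps} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' in \emph{COLT}, 2009.
\bibitem{rst2} A. Rakhlin, K. Sridharan, and A. Tewari, ``Sequential complexities and uniform martingale laws of large numbers,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{rg} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, 2015.
\bibitem{bcb} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, 2012.
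\end{thebibliography}

\end{document}
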